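# On the complexity of connecting feasible points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the sum of squared constraint violations $\Phi$ has an $L$-Lipschitz gradient and satisfies the non-degeneracy condition $\|\nabla\Phi\|\ge\kappa\sqrt\Phi$. Then a point with $\Phi\le\varepsilon$ can be found in $O(\chi|\log\varepsilon|)$ iterations, where $\chi=L/\kappa^2$. We determine the cost of joining two feasible points, at distance at most $D$, by a polygonal path along which $\Phi\le\varepsilon$. If $\chi$ and $LD^2/\varepsilon$ exceed an absolute constant and the dimension is unrestricted, the worst-case numbers of segments and of evaluations are both $(LD^2/\varepsilon)^{\Theta(\chi)}$. If the gradient is only $\beta$-Hölder continuous on a convex set, with $\beta<1$, both numbers are $\exp\Theta(\varepsilon^{-(1-\beta)/(2\beta)})$ as $\varepsilon\to0$. The lower bounds hold for randomized algorithms. For equations whose Jacobian is $L_h$-Lipschitz and has full row rank, with singular values at least $\sigma$, the shortest exactly feasible path has worst-case length $D\exp\Theta((L_hD/\sigma)^2)$ when $L_hD/\sigma$ is large, again in unrestricted dimension.

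**Key words:** Complexity, Feasibility problem, Feasible paths, Polyak–Łojasiewicz condition, Lower bounds.

## 1 Introduction

A state that satisfies the constraints of a model is often useful only if it can be reached without violating them. A power network, for example, must stay within its limits while it moves between operating points [13]. The same question arises in machine learning, where different minimizers of a loss are observed to be joined by simple paths of low loss [8, 9].

Bueno and Martínez [5] studied the cost of finding one feasible point. They minimize the sum of squares $\Phi$ of the hard constraints over a set of affordable ones, under a non-degeneracy assumption of Polyak–Łojasiewicz type. Their method reaches $\Phi\le\varepsilon$ with $O(|\log\varepsilon|)$ evaluations when $\nabla\Phi$ is Lipschitz, and with $O(|\log\varepsilon|\,\varepsilon^{-(1-\beta)/(2\beta)})$ evaluations when it is $\beta$-Hölder. Conditions of this type are also used to explain the training of over-parameterized models [14]. Sharp lower bounds for finding a point are known for smooth Polyak–Łojasiewicz functions [19] and for Gauss–Newton methods applied to uniformly regular equations [18].

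Non-degeneracy also restricts the shape of the solution set. Thoma, Shen, and He [16] proved that the sublevel sets are connected when the set of minimizers is bounded. Boumal, Criscitiello, and Rebjock [3] proved that a smooth Polyak–Łojasiewicz function on $\mathbb R^n$ is, up to a constant, the squared norm of a submersion. These results are qualitative. The length bounds of [10] concern the trajectory from an initial point to a solution, and not paths between solutions. Exponentially long valleys occur in Nesterov's Chebyshev–Rosenbrock function [11], but its non-degeneracy constant is exponentially small. To our knowledge, the cost of connecting two solutions of a non-degenerate problem has not been determined.

In this paper we show that, in the worst case, this cost is the exponential of the iteration bound for finding one solution. The upper bound comes from a simple method that alternately lowers and subdivides a polygon. The main contribution is a lower bound that matches it up to the constant in the exponent, for every Hölder exponent. We construct one non-degenerate inequality whose feasible set is a thin neighborhood of an exponentially long curve. The number of variables is only quadratic in the iteration bound.

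The construction has further consequences. Every deterministic solver that leaves feasible points unchanged is exponentially sensitive to its initial point on this problem. Every change of variables that makes its feasible set convex is exponentially ill-conditioned. Connecting two points remains exponentially expensive even if a feasible path with three segments is known to exist. Finally, we obtain the sharp order of the exponent for the length of paths in the solution set of a uniformly regular system of equations.

**Notation**

$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product.

$v_+$ is the componentwise positive part of $v$.

$N_\Omega(x)$ is the normal cone of the convex set $\Omega$ at $x$.

$c$ and $C$ are positive constants that depend only on $\beta$ and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$.

## 2 Main results

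We consider the constraints
$$h(x)=0,\qquad g(x)\le0,\qquad x\in\Omega,$$
where $h$ and $g$ are continuously differentiable vector functions and the affordable set $\Omega\subseteq\mathbb R^n$ is closed and convex. Let
$$\Phi(x)=\tfrac12\left(\|h(x)\|^2+\|g(x)_+\|^2\right).$$

**Assumption A1** *For some $\beta\in(0,1]$ and $L>0$, we have $\|\nabla\Phi(x)-\nabla\Phi(y)\|\le L\|x-y\|^\beta$ for all $x,y\in\Omega$.*

**Assumption A2** *For some $\kappa>0$, we have $\|\nabla\Phi(x)+\nu\|\ge\kappa\sqrt{\Phi(x)}$ for all $x\in\Omega$ and $\nu\in N_\Omega(x)$.*

These are Assumptions A1 and A3 of [5], with normal vectors in place of multipliers.

Two feasible points $x^{\rm in}$ and $x^{\rm out}$ are given, with $\|x^{\rm in}-x^{\rm out}\|\le D$. An *$\varepsilon$-path* is a continuous path in $\Omega$ from $x^{\rm in}$ to $x^{\rm out}$ along which $\Phi\le\varepsilon$. Define
$$\chi(U)=L^{1/\beta}\kappa^{-(1+\beta)/\beta}\,U^{-(1-\beta)/(2\beta)},\qquad \chi=\chi(\varepsilon),\qquad Q=\frac{LD^{1+\beta}}{\varepsilon},$$
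and
$$K=\chi\log Q\quad\text{if }\beta=1,\qquad\qquad K=\chi\quad\text{if }\beta<1.$$
Note that $\chi=L/\kappa^2$ when $\beta=1$. Throughout, $\theta=1/(1+\beta)\in[1/2,1)$.

**Proposition 2.1** *Assume that A1 and A2 hold.*

*(a) On a segment of length $\ell$ in $\Omega$, the function $\Phi$ exceeds the larger of its endpoint values by at most $L\ell^{1+\beta}$.*

*(b) If $x\in\Omega$ and $\hat x$ solves*
$$\text{Minimize }\langle\nabla\Phi(x),y-x\rangle\ \text{ subject to }\ y\in\Omega,\ \|y-x\|\le\rho,\tag{1}$$
*then $\Phi(\hat x)\le\Phi(x)-\kappa\rho\sqrt{\Phi(\hat x)}+2L\rho^{1+\beta}$.*

*Proof* By A1, the first-order Taylor error at distance $\ell$ is at most $L\ell^{1+\beta}$. At an interior maximizer on a segment, the derivative along the segment vanishes. This gives (a).

The optimality conditions of (1) give $\nu\in N_\Omega(\hat x)$ and $\mu\ge0$ with $\nabla\Phi(x)+\nu+\mu(\hat x-x)/\rho=0$, where $\mu=0$ unless $\|\hat x-x\|=\rho$. Hence $\langle\nabla\Phi(x),\hat x-x\rangle\le-\mu\rho$. By A1 and A2, $\kappa\sqrt{\Phi(\hat x)}\le\mu+L\rho^\beta$. The Taylor estimate now gives (b). □

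**Algorithm 2.1**

Let $\rho(U)=\min\{(\kappa\sqrt U/(50L))^{1/\beta},\,(U/(36L))^{\theta}\}$. Set $U\leftarrow LD^{1+\beta}$, and divide $[x^{\rm in},x^{\rm out}]$ into $\lceil D/\rho(U)\rceil$ equal segments.

**Step 1.** If $U\le\varepsilon$, return the current polygon.

**Step 2.** Replace each interior vertex $x$ by a solution of (1) with $\rho=\rho(U)$.

**Step 3.** Divide each segment into $\lceil3\cdot2^{1/\beta}\rceil$ equal parts. Set $U\leftarrow\max\{U/2,\ U-\kappa\rho(U)\sqrt U/4\}$ and go to Step 1.

**Remark** Alternating descent with redistribution or insertion of vertices is the idea of the string method [7] and of the procedure in [8]. Algorithm 2.1 is a version whose cost is easy to count.

**Theorem 2.1** *Assume that A1 and A2 hold, $\chi\ge1$, and $Q\ge2$. Then Algorithm 2.1 returns an $\varepsilon$-path after at most $C(K+\log Q)$ iterations. The numbers of segments and of evaluations are at most $Q^Ce^{CK}$.*

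*Proof* We claim that, at Step 1, $\Phi\le U$ on the polygon and all segments have length at most $\rho=\rho(U)$. Initially this follows from Proposition 2.1(a).

After Step 2, every vertex satisfies
$$\Phi\le\max\{U/4,\ U-\kappa\rho\sqrt U/2+2L\rho^{1+\beta}\}.$$
The segments have length at most $3\rho$, so the values on them are larger by at most $9L\rho^{1+\beta}$. The definition of $\rho$ gives $9L\rho^{1+\beta}\le U/4$ and $11L\rho^\beta\le\kappa\sqrt U/4$. Thus $\Phi$ is bounded by the new value of $U$. Since $\rho(U/2)\ge2^{-1/\beta}\rho(U)$, Step 3 restores the bound on the lengths.

Substitution gives $\sqrt U/(\kappa\rho(U))\le C(1+\chi(U))$. So at most $C(1+\chi(2^j\varepsilon))$ iterations have $U\in(2^j\varepsilon,2^{j+1}\varepsilon]$. Summing over $0\le j\le\log_2Q$ gives the iteration bound. There are at most $C(1+\chi)$ initial segments, and each iteration multiplies their number by a constant. □

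The same iteration count, applied to a single point, bounds the cost of reducing $\Phi$ from $LD^{1+\beta}$ to $\varepsilon$. We will show that the exponential gap between the two costs cannot be avoided.

### 2.1 A surface with a long boundary

We construct a surface $p(s,t)$ whose horizontal curves become exponentially longer as the depth $t$ increases. The constraint will be a smoothed distance to this surface, weighted to favor deep points.

The difficulty is non-degeneracy. A distance function is critical at any point in the convex hull of its nearest points; see [6] for the quantitative theory. We must exclude all such configurations, including approximate ones. The formula for the surface borrows from the multiscale embeddings of Assouad [1] and Bourgain [4].

Let $T\ge12$ be an integer.

**Lemma 2.1** *There is a smooth curve $u$ on the unit sphere of a space of dimension $O(T)$, with $\|u'\|\le1$ and $\langle u(y),u(y')\rangle=q(y-y')$, such that*
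$$1-q(y)\asymp\min\{1,y^2\}\quad(|y|\le2^T),\qquad -q'(y)\ge cy\quad(0\le y\le1).$$

*Proof* Take $u(y)=N^{-1/2}(e^{i\omega_jy})_{j=1}^N\in\mathbb R^{2N}$, with $\omega_j$ independent and uniform in $[0,1]$. Then $q(y)=N^{-1}\sum_j\cos\omega_jy$ is 1-Lipschitz. Its mean is $\sin y/y$, which is below $0.85$ for $|y|\ge1$. Apply Hoeffding's inequality on a grid of spacing $1/20$. For $N=O(T)$, some choice satisfies $q\le0.95$ on $1\le|y|\le2^T$.

For $0\le y\le1$, use $1-\cos\omega y\ge y^2(1-\cos\omega)$ and $\omega\sin\omega y\ge y(1-\cos\omega)$. The upper bound on $1-q$ is immediate. □

Fix a $C^\infty$ function $A_0$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[3,\infty)$, and has positive derivative on $(0,3)$. Put $A(v)=A_0(v)v^{\theta-1/2}$ for $v>0$, and $A(v)=0$ otherwise.

Let $a=0$ if $\beta<1$. If $\beta=1$, let $a\in(0,1/10]$ be a parameter. Put $w(t)=e^{a(T-t)}$. For $z=(s,t)\in Z=[0,1/8]\times[3,T]$, define
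$$p(z)=\big(w(\ell)\,A(t-\ell)\,u(2^\ell s)\big)_{\ell=0}^T\in\mathbb R^n,\qquad n=O(T^2).$$
The bottom curve is $\Gamma(s)=p(s,T)$.

**Lemma 2.2** *Let $z=(s,t)$ and $z'=(s',t')$ belong to $Z$, with $t'\le t$. Put*
$$b=t-t'+\log_2(1+2^t|s-s'|),\qquad \zeta=\|p(z)-p(z')\|^2/w(t)^2.$$
*Then*
$$\|\partial_tp(z)\|+2^{-t}\|\partial_sp(z)\|\le Cw(t),\tag{2}$$
$$\zeta\ge c\min\{b^2,b^{2\theta}\},\tag{3}$$
$$\zeta\le C\min\{b^2,b^{2\theta}\}\quad\text{if }a=0\text{ or }b\le2,\tag{4}$$
$$\langle\partial_tp(z),p(z)-p(z')\rangle\ge c\,w(t)^2\,\zeta\,(1+\zeta)^{-(1+\beta)/2}.\tag{5}$$

*Proof* Index the nonzero blocks by $v=t-\ell\in(0,t]$, so that $w(\ell)=w(t)e^{av}$. The sums $\sum e^{2av}A'(v)^2$ and $\sum e^{2av}4^{-v}A(v)^2$ are bounded. For the first one, use $2\theta-3<-1$ if $a=0$, and $A'=0$ on $[3,\infty)$ otherwise. This proves (2), and integration gives (4) for $b\le2$.

Suppose that $a=0$ and $b>2$. Go from $z$ to $z'$ first horizontally and then vertically. The two squared displacements are at most
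$$C\sum_v v^{2\theta-1}\min\{1,4^{b-v}\}\qquad\text{and}\qquad\sum_{v\le2b+3}A(v)^2+Cb^2\sum_{v>2b+3}v^{2\theta-3}.$$
Both are at most $Cb^{2\theta}$, which proves (4).

For the lower bounds, put $\Delta=t-t'$ and $q_v=q(2^{t-v}(s-s'))$. Then
$$\zeta=\sum_ve^{2av}N_v,\qquad\langle\partial_tp(z),p(z)-p(z')\rangle=w(t)^2\sum_ve^{2av}A'(v)I_v,$$
where
$$N_v=(A(v)-A(v-\Delta))^2+2A(v)A(v-\Delta)(1-q_v),\qquad I_v=A(v)-A(v-\Delta)q_v.$$
Since $0\le A(v-\Delta)\le A(v)$ and $|q_v|\le1$,
$$N_v\ge\max\{(A(v)-A(v-\Delta))^2,\ A(v)^2(1-q_v)/2\},$$
$$I_v\ge\max\{A(v)-A(v-\Delta),\ A(v)(1-q_v)/2\}.$$
All terms are therefore nonnegative. The index $v\in(1,2]$ alone contributes at least $c\min\{1,b^2\}$ to each sum.

Now let $b\ge10$, and note that $b/2\le t$. For $v\le b/2-1$, either $A(v-\Delta)=0$ or $2^{t-v}|s-s'|\ge1$. Hence $N_v\ge cA(v)^2$ and $I_v\ge cA(v)$. These indices contribute at least $cb^{2\theta}$ to the first sum and $cb^{2\theta-1}$ to the second.

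This proves (3). It also bounds the left side of (5) below by $cw(t)^2\min\{b^2,b^{2\theta-1}\}$. Finally,
$$\zeta(1+\zeta)^{-(1+\beta)/2}\le\min\{\zeta,\zeta^{(1-\beta)/2}\}\le C\min\{b^2,b^{2\theta-1}\},$$
by (4) and $\theta(1-\beta)=2\theta-1$. When $\beta=1$, this uses (4) only for $b\le1$. □

Let $J=\lfloor2^{T/2}\rfloor$ and $\Gamma_j=\Gamma(j/(8J))$ for $j=0,\dots,J$.

**Lemma 2.3** *There are constants $\alpha>0$ and $C_*\ge1$ such that, if $1\le W\le\alpha T^\theta$, the following hold. The points $\Gamma_j$ are more than $5C_*W$ apart. Every path from $\Gamma_0$ to $\Gamma_J$ that stays within distance $W$ of $\Gamma$ passes within $C_*W$ of each $\Gamma_j$. In particular, its length is at least $J$.*

*Proof* By Lemma 2.1,
$$\|\Gamma(s)-\Gamma(s')\|^2\asymp\sum_\ell w(\ell)^2A(T-\ell)^2\min\{1,4^\ell|s-s'|^2\},$$
and the right side is nondecreasing in $|s-s'|$.

Fix $\bar s\in[0,1/8]$. The closed $W$-neighborhoods of $\Gamma([0,\bar s])$ and $\Gamma([\bar s,1/8])$ cover the path, and both meet it. By connectedness they share a point of the path. The corresponding parameters $s\le\bar s\le s'$ satisfy $\|\Gamma(s)-\Gamma(s')\|\le2W$. Hence $\|\Gamma(s)-\Gamma(\bar s)\|\le CW$, which determines $C_*$.

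By (3), distinct points $\Gamma_j$ are at least $cT^\theta$ apart, which determines $\alpha$. □

The next lemma is the key to non-degeneracy. It says that points of contact can almost surround $x$ only if they form a small cluster, and that such a cluster cannot balance a weight that favors depth.

**Lemma 2.4** *There is $\eta_0\in(0,1/2]$ with the following property. Let $x\in\mathbb R^n$ and $E\in C^1[3,T]$ satisfy $\|x-p(s,t)\|^2\ge E(t)$ on $Z$, with equality at finitely many points $z_i=(s_i,t_i)$. Let $t_0=\max t_i$ and $t_*=\min t_i$, and put*
$$w=w(t_0),\qquad\zeta=E(t_0)/w^2,\qquad M=(1+\zeta)^{(1-\beta)/2}.$$
*Suppose that, for some convex weights $\lambda_i$, the vector $e=x-\sum\lambda_ip(z_i)$ satisfies $\|e\|\le\delta wM$ with $\delta\le\eta_0$.*

*(a) If $t_0>3$, then $E'(t_0)\ge-C\delta w^2M$.*

*(b) Suppose that $t_0=3$, or that $E'(t_0)\le\eta_0w^2M$ and $E(t_i)\le4E(t_0)$ for all $i$. Then $E(t_*)\le Cw^2$. Moreover, either $t_*=T$ or $E'(t_*)\le C\delta w^2$.*

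*Proof* Each $z_i$ minimizes $\|x-p(s,t)\|^2-E(t)$ on $Z$. We use the optimality conditions at the extreme points of contact. Put $\zeta_i=\|p(z_0)-p(z_i)\|^2/w^2$. By convexity,
$$\zeta\le2\sum\lambda_i\zeta_i+2\delta^2(1+\zeta).\tag{6}$$

*The deepest point.* If $t_0>3$, then $2\langle\partial_tp(z_0),p(z_0)-x\rangle\le E'(t_0)$. By (2) and (5),
$$c\sum\lambda_i\zeta_i(1+\zeta_i)^{-(1+\beta)/2}\le E'(t_0)/w^2+C\delta M.\tag{7}$$
This proves (a).

Under the hypotheses of (b), with $t_0>3$, the triangle inequality gives $\zeta_i\le9\zeta$. Then (7) gives $\sum\lambda_i\zeta_i\le C\eta_0(1+\zeta)$. For small $\eta_0$, (6) implies $\zeta\le C\eta_0$, and so $\zeta_i\le C\eta_0$. By (3), after decreasing $\eta_0$,
$$t_0-t_i\le1/2,\qquad2^{t_0}|s_i-s_j|\le1\qquad\text{for all }i,j.\tag{8}$$
If $t_0=3$, then (8) holds by the definition of $Z$. In both cases (4) and (6) give $\zeta_i\le C$ and $\zeta\le C$. Hence $E(t_*)\le Cw^2$ and $\|e\|\le C\delta w$.

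*The lateral points.* Suppose that $s_{\max}>s_{\min}$, and let $z=(s,t)$ be a point of contact with $s=s_{\max}$. Then $\langle\partial_sp(z),p(z)-x\rangle\le0$. Also,
$$\langle\partial_sp(z),p(z)-p(z_i)\rangle=-\sum_\ell w(\ell)^22^\ell A(t-\ell)A(t_i-\ell)\,q'(2^\ell(s-s_i)).$$
By (8) and Lemma 2.1, every index contributes a nonnegative amount. The index with $t-\ell\in(1,2]$ contributes at least $cw^24^{t_0}(s-s_i)$. Using (2), we obtain
$$2^{t_0}\sum\lambda_i(s_{\max}-s_i)\le C\delta.$$
Adding the analogous inequality at $s_{\min}$ gives
$$2^{t_0}(s_{\max}-s_{\min})\le C\delta,\tag{9}$$
which is trivial if $s_{\max}=s_{\min}$.

*The shallowest point.* Let $z=(s,t_*)$ be a point of contact. Since $A(t_*-\ell)\le A(t_i-\ell)$, (8) and (9) give
$$\langle\partial_tp(z),p(z)-p(z_i)\rangle\le\sum_\ell w(\ell)^2A'(t_*-\ell)A(t_i-\ell)\big(1-q(2^\ell(s-s_i))\big)\le C\delta^2w^2.$$
If $t_*<T$, optimality gives $E'(t_*)\le2\langle\partial_tp(z),p(z)-x\rangle\le C\delta w^2$. □

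We smooth the weighted distance by a variant of the Lasry–Lions regularization [12]. Let $\Psi(x)=\min_{z\in Z}\Psi_z(x)$, where $\Psi_z(x)$ is smooth in $(x,z)$ and $\nabla\Psi_z(x)$ is a positive multiple of $x-p(z)$. Call $z$ *active* at $x$ if it attains the minimum. Let $\partial\Psi(x)$ be the convex hull of the active gradients.

**Lemma 2.5** *Let $R:\mathbb R^n\to[1,\infty)$ be 1-Lipschitz. Suppose that, whenever $z$ is active at $x$,*
$$\|\nabla\Psi_z(x)\|\le C_0R(x)^\beta,\qquad\nabla^2\Psi_z(x)\preceq C_0R(x)^{\beta-1}I,$$
*where $C_0$ depends only on $\beta$. Then there is a function $\widetilde\Psi$ whose gradient is $\beta$-Hölder with constant $C$, such that for every $x$ there is $y$ with*
$$\nabla\widetilde\Psi(x)\in\partial\Psi(y),\qquad\Psi(x)\le\widetilde\Psi(x)\le\Psi(y)\le\Psi(x)+CR(x)^{1+\beta}.\tag{10}$$
*Moreover, $\|\nabla\widetilde\Psi(x)\|\le CR(x)^\beta$. With $\Lambda=4\max\{R(\Gamma_0),\max_Z\|p\|\}$,*
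$$\langle\nabla\widetilde\Psi(x),x\rangle\ge\tfrac12\|\nabla\widetilde\Psi(x)\|\,\|x\|\qquad\text{if }\|x\|\ge\Lambda.\tag{11}$$

*Proof* Put $\varphi(d)=(1+\|d\|^2)^{(1+\beta)/2}-1$. Its gradient is $\beta$-Hölder, and the eigenvalues of its Hessian are comparable to $(1+\|d\|)^{\beta-1}$. For a large constant $M_0$, define
$$\widetilde\Psi(x)=\max_y\{\Psi(y)-M_0\varphi(y-x)\}.$$
We have $|\Psi(y)-\Psi(x)|\le C_0(R(x)+\|y-x\|)^\beta\|y-x\|$. So the maximum is attained, and every maximizer satisfies $\|y-x\|\le R(x)/8$. This gives the inequalities in (10).

Fix $x$ and write $R=R(x)$. At each point, $\Psi$ is touched from above by an active function. Hence $\Psi-C_0R^{\beta-1}\|\cdot\|^2$ is concave on the ball of radius $R/2$ about $x$. This ball contains the maximizers for every $x'$ with $\|x'-x\|\le R/4$. For large $M_0$, the function
$$(x',y)\mapsto\Psi(y)-M_0\varphi(y-x')-2C_0R^{\beta-1}\|x'\|^2$$
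is jointly concave on the product of these two balls. Therefore $\widetilde\Psi-2C_0R^{\beta-1}\|\cdot\|^2$ is concave on the smaller one.

On the other hand, if $y$ is a maximizer for $x$, then $\Psi(y)-M_0\varphi(y-\cdot)$ touches $\widetilde\Psi$ from below at $x$. Thus $\widetilde\Psi$ is differentiable and $\nabla\widetilde\Psi(x)=M_0\nabla\varphi(y-x)$. By the optimality of $y$, this vector belongs to $\partial\Psi(y)$. Its norm is therefore at most $CR^\beta$.

We next claim that
$$|\widetilde\Psi(x+d)-\widetilde\Psi(x)-\langle\nabla\widetilde\Psi(x),d\rangle|\le C\|d\|^{1+\beta}.$$
The lower estimate follows from the touching function. The upper estimate follows from the concavity above if $\|d\|\le R/4$, and from the gradient bound otherwise. Applying the claim to the three pairs among $x$, $x+d$, $x+d+d'$, with $\|d'\|=\|d\|$, proves Hölder continuity of the gradient.

Finally, $\nabla\widetilde\Psi(x)$ is a positive multiple of $y-\bar p$ for some $\bar p\in\operatorname{conv}p(Z)$. If $\|x\|\ge\Lambda$, then $R(x)\le3\|x\|/2$, so $\|y-\bar p-x\|\le\|x\|/2$. This gives (11). □

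### 2.2 Lower bounds

In the next two propositions there is a single constraint $g(x)\le0$, so $\Phi=g_+^2/2$. We denote by $\mathcal B$ the closed ball of radius $\Lambda$ about the origin, with $\Lambda$ as in Lemma 2.5.

**Proposition 2.2** *Let $\beta<1$ and $T\ge C$. There is $g\in C^1(\mathbb R^n)$, nonpositive on $\Gamma$, such that A1 and A2 hold on $\Omega=\mathcal B$ with $L\asymp T$, $\kappa\asymp1$, and $\Lambda\asymp T^\theta$. For some $\varepsilon\asymp T^2$, the set $\{\Phi\le\varepsilon\}$ lies within distance $W=\alpha T^\theta$ of $\Gamma$.*

*Proof* For a small constant $\eta\le\eta_0/2$, take
$$\Psi_z(x)=(1+\|x-p(z)\|^2)^{(1+\beta)/2}+\eta(T-t),\qquad R(x)=1+\operatorname{dist}(x,p(Z)).$$
Let $z$ be active at $x$, and let $p(z')$ be nearest to $x$. By (3),
$$|t-t'|\le1+C\|p(z)-p(z')\|^{1+\beta}\le C(1+\|x-p(z)\|^2)^{(1+\beta)/2}.$$
For small $\eta$, the inequality $\Psi_z(x)\le\Psi_{z'}(x)$ then gives $1+\|x-p(z)\|\asymp R(x)$. So Lemma 2.5 applies.

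We claim that all vectors in $\partial\Psi(x)$ have norm at least $c$ when $G=\Psi(x)$ exceeds a constant. Let $v$ be a convex combination of gradients at active points $z_i$. These are points of contact for the nondecreasing function
$$E(t)=(G-\eta(T-t))_+^{2\theta}-1.$$
At each of them, $E'=2\theta\eta(1+E)^{(1-\beta)/2}$. In the notation of Lemma 2.4, $w=1$ and $v=me$ for suitable weights $\lambda_i$ and some $m\ge1/M$.

If $\|v\|\le\eta_0$, Lemma 2.4(b) applies with $\delta=\|v\|$. If $t_*=T$, then $G=(1+E(t_*))^{(1+\beta)/2}\le C$. Otherwise, $\eta\le E'(t_*)\le C\|v\|$. This proves the claim.

On $\Gamma$ we have $\Psi=R=1$. Put $g=\widetilde\Psi-C_1$ for a large constant $C_1$. By (10), $g\le0$ on $\Gamma$, and $\|\nabla g\|\ge c$ wherever $g\ge0$. By (11), adding a normal vector of $\mathcal B$ to $\nabla\Phi=g_+\nabla g$ cannot decrease its norm. This proves A2.

Since $\max\|p\|\asymp T^\theta$, we have $\Lambda\asymp T^\theta$. On $\mathcal B$, $\|\nabla g\|\le CT^{\theta\beta}$ and $g_+\le CT$. Hence
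$$\|\nabla\Phi(x)-\nabla\Phi(x')\|\le CT\|x-x'\|^\beta+CT^{2\theta\beta}\|x-x'\|\le CT\|x-x'\|^\beta.\tag{12}$$

Finally, let $\varepsilon=(\alpha_1T)^2/2$ for a small constant $\alpha_1$, and let $T\ge C_1/\alpha_1$. If $\Phi(x)\le\varepsilon$, then $\Psi(x)\le2\alpha_1T$. An active point therefore satisfies $\|x-p(z)\|\le(2\alpha_1T)^\theta$ and $T-t\le2\alpha_1T/\eta$. By (4), $\|x-\Gamma(s)\|\le C(\alpha_1T)^\theta$, with $C$ independent of $\alpha_1$. Choose $\alpha_1$ so that this is at most $\alpha T^\theta$. □

When $\beta=1$, every halving of $\Phi$ must contribute to the lower bound. This is the purpose of the weights $w(t)$.

**Proposition 2.3** *Let $\beta=1$, $a\le c$, and $aT\ge C$. There is $g$ with a Lipschitz gradient, nonpositive on $\Gamma$, such that A1 and A2 hold with $L\asymp1$ and $\kappa\asymp\sqrt a$, both on $\Omega=\mathbb R^n$ and on $\Omega=\mathcal B$. Here $\Lambda\le Ce^{aT}/\sqrt a$. For $\varepsilon=1/(2a)$, the set $\{\Phi\le\varepsilon\}$ lies within distance $W$ of $\Gamma$, where $W\asymp a^{-1/2}$ and $1\le W\le\alpha T^\theta$.*

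*Proof* Put $r(t)=w(t)/\sqrt a$, $\underline r=r(T)=a^{-1/2}$, and $\bar r=r(3)$. Summing geometric series gives
$$\|p(z)\|\le C\bar r,\qquad\|p(s,t)-p(s,t')\|\le Cr(t')\quad(t'\le t).\tag{13}$$
With $\eta=\eta_0$, define
$$f_z(x)=\frac{\|x-p(z)\|^2}{r(t)}+\eta r(t),\qquad\Psi_z=H(f_z),\qquad H(G)=\frac{G^2}{1+G/\bar r}.$$
Fix $x$ and let $G=\min_zf_z(x)$. Since $H$ is increasing, the active points are the minimizers of $f_z(x)$.

*The active scale.* Every active point satisfies
$$r(t)\asymp\min\{G,\bar r\}.\tag{14}$$
The upper bound follows from $G\ge\eta r(t)$. For the lower bound, put $d=\|x-p(z)\|$. If $d\le r(t)$, then $G\le2r(t)$. Otherwise, move vertically to the depth at which $r$ equals $r'=\min\{d,\bar r\}$. By (13),
$$d^2/r(t)\le G\le Cd^2/r'.$$
Thus $r(t)\ge cr'$, and $G\le Cr'$ if $r'=d$. This proves (14).

*Smoothness.* We have $H'(G)\asymp\min\{G,\bar r\}$, $H(G)\asymp G\min\{G,\bar r\}$, and $H''(G)=2(1+G/\bar r)^{-3}$. At an active point, $\|\nabla f_z\|^2\le4G/r(t)$ and $\nabla^2f_z=2I/r(t)$. By (14),
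$$\|\nabla\Psi_z(x)\|\le C\sqrt{\Psi(x)},\qquad\nabla^2\Psi_z(x)\preceq CI.$$
Thus $\sqrt\Psi$ is Lipschitz, and Lemma 2.5 applies with $R=1+c\sqrt\Psi$. Since $\Psi\ge c\underline r^2$, it gives $\widetilde\Psi\asymp\Psi$. Since $\Psi\le\underline r^2$ on $\Gamma$, we also have $\Lambda\le C\bar r$.

*Non-degeneracy.* Let $G>\underline r$, and let $v$ be a convex combination of gradients $\nabla f_{z_i}(x)$ at active points. We claim that $\|v\|\ge c\sqrt a$.

The $z_i$ are points of contact for $E(t)=Gr(t)-\eta r(t)^2$, and
$$E'(t)=w(t)^2\big(2\eta-G/r(t)\big)=w(t)^2\big(\eta-E(t)/r(t)^2\big).\tag{15}$$
By (14), $v=me$ with $m\ge c/r(t_0)$, in the notation of Lemma 2.4. So $\|e\|\le\delta w$ with $\delta=C\|v\|/\sqrt a$. Suppose that $\delta$ is below a sufficiently small constant.

If $t_0>3$, Lemma 2.4(a) and (15) give $r(t_0)\ge G/(3\eta)$. The parabola $Gr-\eta r^2$ has its maximum at $G/(2\eta)$, and its value at $G/(3\eta)$ is $8/9$ of this maximum. As $r(t_i)\ge r(t_0)$, it follows that $E(t_i)\le\frac98E(t_0)$. Also $E'(t_0)\le\eta w^2$ by (15).

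Hence Lemma 2.4(b) applies, whether or not $t_0=3$. It gives $E(t_*)\le Ca\,r(t_*)^2\le\eta r(t_*)^2/2$. Therefore $G\le2\eta r(t_*)\le r(t_*)$, which forces $t_*<T$. But then (15) yields
$$\eta w^2/2\le E'(t_*)\le C\delta w^2,$$
a contradiction. This proves the claim.

If $G\ge C_2\bar r$ for a large constant $C_2$, more is true. By (14), all active points are at distance at least $c\sqrt{G\bar r}$ from $x$. By (13), $\|e\|\ge c\sqrt{G\bar r}$, and so $\|v\|\ge c\sqrt{G/\bar r}$. Multiplying by $H'(G)$ in both ranges of $G$, we obtain
$$\operatorname{dist}(0,\partial\Psi(x))\ge c\sqrt{a\Psi(x)}\qquad\text{if }\Psi(x)>\underline r^2.$$

*The constraint.* Let $F=\widetilde\Psi^{1/2}$. By Lemma 2.5,
$$F\ge c\underline r,\qquad\|\nabla F\|\le C,\qquad\|\nabla F\|\ge c\sqrt a\ \text{ where }F>\underline r,\tag{16}$$
and $\nabla F$ has local Lipschitz constant at most $C/F$. Put $g=F-C_1\underline r$, with a constant $C_1\ge3$ large enough that $g\le0$ on $\Gamma$. The local Lipschitz constant of $\nabla\Phi=g_+\nabla F$ is at most $\|\nabla F\|^2+Cg_+/F\le C$. This gives A1, and A2 follows from (16) and (11).

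If $\Phi(x)\le\varepsilon$, then $F(x)\le C\underline r$, and so $G\le C\underline r$. An active point has $r(t)\le C\underline r$ and $\|x-p(z)\|\le C\underline r$. By (13), $\|x-\Gamma(s)\|\le C\underline r=:W$. This is at most $\alpha\sqrt T$ when $aT$ exceeds a constant. □

**Theorem 2.2** *Let $\beta\in(0,1]$, and let $L,\kappa,D,\varepsilon$ satisfy $\chi\ge C$ and $Q\ge C$. There is a problem with one inequality and $O(K^2)$ variables that satisfies A1 and A2, with two feasible points at distance at most $D$, such that:*

*(a) every $\varepsilon$-path has length at least $e^{cK}\|x^{\rm in}-x^{\rm out}\|$;*

*(b) every polygonal $\varepsilon$-path has at least $e^{cK}$ segments.*

*The set $\Omega$ is the whole space if $\beta=1$, and a ball otherwise.*

*Proof* Use Proposition 2.2 or 2.3, with endpoints $\Gamma_0$ and $\Gamma_J$ and distance bound $\Lambda$. Let $\chi'$ and $Q'$ be the parameters of this problem.

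If $\beta<1$, then $\chi'\le CT$ and $Q'\le C$. Take $T=\lfloor c\chi\rfloor$.

If $\beta=1$, then $\chi'\le C/a$ and $Q'\le Ce^{2aT}$. Take $a=C/\chi$ and $T=\lfloor(\log Q)/(4a)\rfloor$.

In both cases $\chi'\le\chi$, $Q'\le Q$, and $T\asymp K$. Scaling the variables or the constraint does not change $\chi'$ and $Q'$. Scale so that the Hölder constant is $L$ and the tolerance is $\varepsilon$. Then the non-degeneracy constant is at least $\kappa$, and the distance is at most $D$.

We count in the original scale. By Lemma 2.3, every $\varepsilon$-path has length at least $J$. The separation of the $\Gamma_j$ gives $W\le\max\|p\|$, so $\{\Phi\le\varepsilon\}$ has diameter at most $\Lambda$. Both the length ratio and the number of segments are therefore at least $J/\Lambda$. Since $\Lambda\le CTe^{T/10}$, this is at least $2^{T/4}$ for large $T$. □

**Corollary 2.1** *For the problem of Theorem 2.2:*

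*(a) every map from $\Omega$ into $\{x\in\Omega:\Phi(x)\le\varepsilon\}$ that fixes the feasible points has Lipschitz constant at least $e^{cK}$;*

*(b) every bijection $S$ from the feasible set onto a convex subset of a normed space satisfies $\operatorname{Lip}(S)\operatorname{Lip}(S^{-1})\ge e^{cK}$.*

*Proof* Apply Theorem 2.2(a) to the image of $[x^{\rm in},x^{\rm out}]$, and to the inverse image of $[S(x^{\rm in}),S(x^{\rm out})]$, respectively. □

We now bound the work of algorithms. An evaluation returns the constraints and their derivatives at one point. An algorithm *solves* a family of problems if, on each of them, it returns a polygonal $\varepsilon$-path with probability at least $1/2$.

**Theorem 2.3** *Under the hypotheses of Theorem 2.2, there are two families of problems in $O(K^2)$ variables, satisfying A1 and A2 and with endpoints at distance at most $D$, that have the following properties.*

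*(a) Every randomized algorithm that solves the first family makes at least $e^{cK}$ evaluations in the worst case, however many segments it returns.*

*(b) Every problem in the second family has an exactly feasible path with three segments. Nevertheless, every randomized algorithm that solves this family makes $e^{cK}$ evaluations or returns $e^{cK}$ segments in the worst case.*

*Proof* We modify the problems of Propositions 2.2 and 2.3, changing $L$ and $\kappa$ only by constant factors. The parameters are then chosen as in Theorem 2.2. Let $B$ be a smooth radial function of fixed profile, with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$.

(a) Put $W_1=C_*W$ and $M_1=2\max\|\nabla B\|$. For $\xi\in\{-1,1\}^{J-1}$, add a variable $\tau$ and the equation
$$h_\xi(x,\tau)=2\sqrt\varepsilon\left[\frac{M_1\tau}{W_1}-\sum_{j=1}^{J-1}\xi_jB\!\left(\frac{(x-\Gamma_j,\tau)}{W_1}\right)\right]=0.$$
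If $\beta<1$, restrict $\tau$ to $[-\Lambda,\Lambda]$. The endpoints are $(\Gamma_0,0)$ and $(\Gamma_J,0)$. By Lemma 2.3, the summands have disjoint supports, which avoid the endpoints and the faces $\tau=\pm\Lambda$.

With $\gamma=\sqrt\varepsilon/W_1$, we have
$$\partial_\tau h_\xi\ge c\gamma,\qquad\|\nabla h_\xi\|\le C\gamma,\qquad\|\nabla^2(h_\xi^2)\|\le C\gamma^2.$$
If $\beta=1$, then $\gamma\asymp1$. If $\beta<1$, then $\gamma\asymp T^{1-\theta}$ and $\gamma^2\Lambda^{1-\beta}\asymp T$. So A1 is preserved, and $\gamma\ge c\kappa$.

Write $\nabla\Phi+\nu=(v_x,v_\tau)$. On the faces $\tau=\pm\Lambda$, the $\tau$-components of $\nabla\Phi$ and $\nu$ do not have opposite signs. Hence
$$|v_\tau|\ge c\gamma|h_\xi|,\qquad\|v_x\|\ge c\kappa g_+-C\gamma|h_\xi|,$$
and A2 is preserved.

The $x$-component of an $\varepsilon$-path passes within $W_1$ of each $\Gamma_j$. There $h_\xi(x,0)=-2\sqrt\varepsilon\,\xi_j$, and $h_\xi$ is increasing in $\tau$. Since $|h_\xi|\le\sqrt{2\varepsilon}$ on the path, the sign of $\tau$ must be $\xi_j$. Thus a given path is correct for at most one $\xi$.

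Each evaluation depends on at most one sign. If $\xi$ is uniformly distributed, an algorithm that makes at most $J-3$ evaluations leaves two signs unseen. It succeeds with probability at most $1/4$.

(b) Add $8T$ variables $x'$, and let $\Omega=\mathcal B\times\{\|x'\|\le\Lambda\}$. For a unit vector $\omega$, replace $g$ by
$$g_\omega(x,x')=g(x)-\bar g\,B\big(4(x'-\Lambda\omega)/\Lambda\big),\qquad\bar g=\max_{\mathcal B}g_+.$$
If $g_\omega>0$, then $g>0$, and $\nabla_xg_\omega=\nabla g$. So A2 is preserved.

If $\beta<1$, then $\bar g\le C\Lambda^{1+\beta}$, and the estimates that lead to (12) remain valid. If $\beta=1$, then $\bar g\le C\Lambda$, so the new term has gradient at most $C$ and Hessian at most $C/\Lambda$. Since $(g_\omega)_+\le g_+\le C\Lambda$, A1 is preserved in this case too.

The polygon with vertices $(\Gamma_0,0)$, $(\Gamma_0,\Lambda\omega)$, $(\Gamma_J,\Lambda\omega)$, $(\Gamma_J,0)$ is feasible.

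Choose $\omega$ uniformly. For fixed $x'\ne0$, the probability that $\langle\omega,x'\rangle\ge\|x'\|/2$ is at most $e^{-T}$, because a cap $\{\omega_1\ge\delta\}$ of the unit sphere in $\mathbb R^N$ has measure at most $e^{-N\delta^2/2}$ [2].

Consider an algorithm with fewer than $2^{T/4}$ evaluations and segments, and run it with the term $B$ omitted. With probability at least $1-3\cdot2^{T/4}e^{-T}$, this inequality fails at all its queries and output vertices with $x'\ne0$. The queries then miss the support of the omitted term, so the run on $g_\omega$ is the same. If the output lies in $\Omega$, it lies in the half-space $\langle\omega,x'\rangle<\Lambda/2$, where $g_\omega=g$. By the count in Theorem 2.2, it has too few segments to be an $\varepsilon$-path. □

**Corollary 2.2** *Over all dimensions and all problems satisfying A1 and A2, the optimal worst-case numbers of segments and of evaluations for constructing a polygonal $\varepsilon$-path are both*
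$$(LD^2/\varepsilon)^{\Theta(L/\kappa^2)}$$
*if $\beta=1$ and $\chi,Q\ge C$. If $\beta<1$ and $L,\kappa,D$ are fixed, then for all sufficiently small $\varepsilon$ both are*
$$\exp\Theta\!\left(L^{1/\beta}\kappa^{-(1+\beta)/\beta}\,\varepsilon^{-(1-\beta)/(2\beta)}\right).$$

*Proof* In these ranges $\log Q\le K$. Combine Theorems 2.1, 2.2, and 2.3(a). □

### 2.3 Uniformly regular equations

The classical setting for Newton's method on underdetermined systems is a Lipschitz Jacobian of uniformly full row rank [15, 18]. In this setting exactly feasible paths of finite length exist.

**Theorem 2.4** *Let $h:\mathbb R^n\to\mathbb R^m$ have an $L_h$-Lipschitz Jacobian, with $h'(x)h'(x)^T\succeq\sigma^2I$ for all $x$. Put $K_h=(L_hD/\sigma)^2$.*

*(a) Two zeros of $h$ at distance at most $D$ are joined in $h^{-1}(0)$ by a path of length at most $D(1+\sqrt{K_h})e^{3K_h}$.*

*(b) If $K_h\ge C$, there is such a function, with $m=1$ and $n=O(K_h^2)$, that has two zeros at distance at most $D$ for which every joining path in $h^{-1}(0)$ has length at least $De^{cK_h}$.*

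*Proof* (a) The derivative of $h$ along the segment between the zeros has mean zero. Hence, on this segment, $h$ is $L_hD$-Lipschitz and $\|h\|\le L_hD^2$. From each point $x_0$ of the segment, follow the Newton flow
$$\dot x=-h'(x)^\dagger h(x_0)$$
for unit time. The final point is a zero, and the two endpoints do not move.

For matrices of full row rank with singular values at least $\sigma$, we have $\|X^\dagger-Y^\dagger\|\le3\|X-Y\|/\sigma^2$ [17]. By Gronwall's inequality, the final point is a Lipschitz function of $x_0$ with constant at most $(1+\sqrt{K_h})e^{3K_h}$.

(b) Apply Proposition 2.3 with $T=\lceil C/a\rceil$. Put $g_1(y)=g(\underline ry)/\underline r$ and $\Lambda_1=\Lambda/\underline r\asymp1$. The gradient of $g_1$ is bounded by $C$ and is $C$-Lipschitz. Its norm is at least $c\sqrt a$ wherever $g_1\ge-1$. Outside the ball of radius $\Lambda_1$ we have $g_1>0$ and, by (11), $\langle\nabla g_1(y),y\rangle\ge c\sqrt a\|y\|$. We will remove the remaining critical points by forming a cone over the feasible set.

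First we make the function conical at infinity. Let $\psi$ be smooth, convex, and even, with $\psi(v)=|v|$ for $|v|\ge1$. Put
$$g_2=\frac{g_1+g_0}2+\psi\!\left(\frac{g_1-g_0}2\right),\qquad g_0(y)=C_3(\|y\|-\Lambda_1-C_1-2),$$
where the constant $C_3$ is at least $1+\sup\|\nabla g_1\|$. Then $g_2\ge g_1$. Since $g_1\ge-C_1$, equality holds on the ball of radius $\Lambda_1$. Also $g_2=g_0$ outside a ball of radius $C$.

The gradient of $g_2$ is $C$-Lipschitz and is a convex combination of $\nabla g_1$ and $\nabla g_0$. Consequently, for a suitable constant $c_0$ and small $a$,
$$\|\nabla g_2(y)\|<c_0\sqrt a\quad\Longrightarrow\quad g_2(y)-\langle\nabla g_2(y),y\rangle\le-1/2.\tag{17}$$
Indeed, such a point satisfies $\|y\|\le\Lambda_1$ and $g_2(y)<-1$.

Now let $\lambda(\tau)=1+\psi(\tau)+\tau\ge1$ and $\mu(\tau)=\psi(\tau)-\tau\ge0$, and define
$$h(x,\tau)=\lambda(\tau)g_2(y)+\mu(\tau),\qquad y=x/\lambda(\tau).$$
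Then
$$\nabla_xh=\nabla g_2(y),\qquad\partial_\tau h=\lambda'(\tau)\big(g_2(y)-\langle\nabla g_2(y),y\rangle\big)+\mu'(\tau).$$
For $\|y\|\ge C$, the first expression is $C_3x/\|x\|$ and the factor multiplying $\lambda'$ is constant. For bounded $y$, the map $(x,\tau)\mapsto y$ has bounded derivative. Hence $\nabla h$ is $C$-Lipschitz.

Since $\lambda'\ge0\ge\mu'$ and $\lambda'-\mu'=2$, (17) gives $\partial_\tau h\le-1$ whenever $\|\nabla_xh\|<c_0\sqrt a$. Thus $\|\nabla h\|\ge c\sqrt a$ everywhere.

For $y=\Gamma_0/\underline r$ and $y=\Gamma_J/\underline r$, the value $h(\lambda(\tau)y,\tau)$ is nonpositive at $\tau=1$ and positive at $\tau=-C_1$. This gives two zeros at distance at most $C$.

Along any path in $h^{-1}(0)$ that joins them, $g_1(y)\le0$, so $y$ is bounded. The length of the path is therefore at least $c$ times that of its $y$-component. By Lemma 2.3, this is at least $cJ/\underline r\ge e^{c/a}$. Since $(L_hD/\sigma)^2\le C/a$ for this function, it remains to take $a=C/K_h$ and rescale. □

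## 3 Final remarks

Non-degeneracy makes a feasibility problem resemble a convex one as far as finding a solution is concerned. Our results show that the resemblance does not extend to moving between solutions. One segment always suffices for a convex problem, whereas under A1 and A2 alone exponentially many may be needed. Hence an explanation of the short paths observed in [8, 9] must use more than a Polyak–Łojasiewicz inequality or a lower bound on the singular values of a Lipschitz Jacobian.

The hard problems depend on $\varepsilon$, their dimension is $O(K^2)$, and the constants in the exponents are not matched. We have not determined the complexity in a fixed dimension or for constraints of low polynomial degree. Another open case is that of Theorem 2.4 with a bounded ratio between the largest and smallest singular values of the Jacobian. Our estimates allow this ratio to grow like $\sqrt{K_h}$, and bounding it may lead to much shorter paths.
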